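# The Price of the Lovász Relaxation in Graph Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph scan statistic (GSS) is the generalized likelihood ratio for detecting a cluster of small cut size in Gaussian noise. Sharpnack, Krishnamurthy and Singh relaxed it to the polynomial-time Lovász extended scan statistic (LESS) and gave similar upper bounds for the two. We ask how far apart the statistics themselves are. On every weighted undirected graph we give one combinatorial formula for the null value of both, with the sharp leading constant. In a broad regime, which includes all connected transitive or bounded-degree graphs outside the extreme cut budgets, it shows that their ratio tends to 1. In part of that regime LESS attains the exact minimax detection constant. On every graph the loss is at most a universal factor, up to an additive $O(\sqrt{\log p})$ on $p$ vertices. This factor cannot be taken to be 1. Under the Small-Set Expansion Hypothesis no efficient algorithm removes it, even on pure noise. The main tool is a product bound for the partition function of a Markov random field, proved by contracting along multiflows.

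## 1 Introduction

A convex relaxation of a scan statistic searches a larger set, so it fits noise better and its rejection threshold must rise. The size of that rise is the statistical price of the relaxation.

For clusters with a small boundary, Sharpnack, Krishnamurthy and Singh [1] bounded both the scan and its Lovász relaxation in terms of effective resistances. Two statistics with similar upper bounds need not be close, however, and these bounds can be too large by a power of $p$. In this paper we determine the size of both statistics, and hence the price.

### 1.1 Problem Setup

Let $G=(V,E,W)$ be an undirected graph with nonnegative weights and $p\ge2$ vertices. Write $\mathrm{out}(C)$ for the weight of the edges leaving $C$, and $y(C)=\sum_{v\in C}y_v$. Fix a budget $\rho>0$ and let $\mathcal C=\{C\neq\emptyset:\mathrm{out}(C)\le\rho\}$. With $\xi\sim N(0,I_p)$, we test
$$H_0:\ y=\xi\qquad\text{against}\qquad H_1:\ y=\mu\mathbf 1_C/\sqrt{|C|}+\xi\ \text{ for some }C\in\mathcal C .$$
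The risk of a test is its type 1 error plus its worst type 2 error. The GSS and the LESS are
$$\hat s=\max_{C\in\mathcal C}\frac{y(C)}{\sqrt{|C|}},\qquad
\hat l=\max_{t\in[p]}\max\Big\{\frac{x^\top y}{\sqrt t}: x\in[0,1]^V,\ \sum_{uv\in E}W_{uv}|x_u-x_v|\le\rho,\ \mathbf 1^\top x\le t\Big\}.$$
Always $\hat s\le\hat l$. Both are 1-Lipschitz in $y$, so each is within $\sqrt{2\log(2/\alpha)}$ of its mean with probability $1-\alpha$. We therefore study the means, writing $\mathbb E_0$ under $H_0$. The letters $K,c$ denote positive absolute constants, and $K_\epsilon$ depends only on $\epsilon$. Their values may change between lines.

### 1.2 Contributions

Section 3 defines a graph parameter $\Psi$ and bounds the GSS from below by about $\sqrt{2\Psi}$. Section 4 develops the counting method for the matching bound on the LESS. Section 5 gives the main result, Theorem 5, with its consequences for detection, and shows that the remaining constant factor is unavoidable. Section 6 treats specific graphs. Proofs are collected in the Appendix.

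## 2 Related Work

**Scans over low-cut clusters.** The closest work is [1]. It follows a spanning tree wavelet test [2] and a spectral relaxation [3]. A similar convex scan is used for binary data in [4], and effective resistances are used for estimation in [5]. We know of no earlier comparison of $\hat l$ with $\hat s$ on general graphs.

**Sharp constants and computational gaps.** Leading constants are known for scans over geometric shapes in lattices [6, 7]. For dense subgraphs and submatrices, relaxations and efficient tests lose polynomial factors, provably or under hardness conjectures [8, 9, 10]. Undirected cuts turn out to behave differently.

**Counting cuts.** Random contraction bounds the number of small cuts [11], with refinements in [12, 13]. Even exact counts give the wrong constant here. For fixed $k$, a cycle has order $p^{2k}$ sets of cut size $2k$, but its scan behaves like the maximum of $p^k$ independent Gaussians.

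**Borrowed ideas.** We combine the survival argument of [11] with the multiflow theorem of Lovász and Cherkassky [14, 15]. Passing to a random sample by leave-one-out prediction follows Haussler's packing argument [16]. The uncrossing in Lemma 11 is standard (see [17]), as is the truncated second moment method (see [18]).

## 3 A Lower Bound and Known Results

For connected $G$, let $r_e$ be the effective resistance of the edge $e$. Let $r_{\mathcal C}$ be the maximum, over $C\in\mathcal C$, of the sum of $W_er_e$ over the edges leaving $C$. The main theorem of [1] bounds both statistics under $H_0$ by $O(\sqrt{r_{\mathcal C}\log p}+\log p)$.

Its proof for the LESS ends by identifying $r_{\mathcal C}$ with the corresponding maximum over fractional $x$. That identity can fail: if $\rho$ is below the minimum cut, the first quantity is zero and the second is positive. We do not use it. Corollary 7 recovers and improves the bound, up to constants, for undirected graphs.

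Our parameter counts disjoint cheap sets. Let $U(b,m)$ be the union of all sets $A$ with $\mathrm{out}(A)\le b$ and $|A|\le m$, and put
$$N(b)=\max_{m\in[p]}\frac{|U(b,m)|}{m}.$$
Up to a constant factor, $N(b)$ is the largest number of disjoint sets of comparable size and cut size at most $b$ (Lemma 11). A cluster may spend its budget on any $k$ such sets with $b=\rho/k$. This suggests defining, with $k$ real,
$$\Psi=\sup_{k>0}\ k\log\Big(1+\frac{N(\rho/k)}k\Big),\qquad \kappa=\max\{k>0:N(\rho/k)\ge k\}.$$
The function $N$ is nondecreasing and right-continuous, with values in $[1,p]$. It follows that
$$1\le\kappa\le p,\qquad N(\rho/k)\le\kappa\ \text{ for }k>\kappa,\qquad \kappa\log2\le\Psi\le\kappa\log(ep/\kappa).\tag{1}$$

**Theorem 1.** *For every $\epsilon\in(0,1)$,*
$$\mathbb E_0\hat s\ge(1-\epsilon)\sqrt{2\Psi}-K_\epsilon\sqrt{\kappa+\log p}.$$
*Moreover $\sqrt\kappa\le K(\mathbb E_0\hat s+1)$.*

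The work lies in showing that no other cluster, integral or fractional, does appreciably better than these unions.

## 4 Method

We count clusters through their intersections with a random set of vertices. The undirected structure enters through the following theorem.

**Theorem 2** [14, 15]. *In an undirected network with nonnegative capacities and a set of terminals, there is a fractional packing of paths between distinct terminals, respecting the capacities, with the following property. For each terminal, the paths ending there have total weight equal to the minimum cut separating it from all other terminals.*

### 4.1 A Partition Function Inequality

For $\alpha,\beta>0$, consider the Markov random field energy
$$F(C)=\alpha|C|+\beta\,\mathrm{out}(C).$$
This is the penalty in the dual form of the LESS [1]. For $v\in V$ and $A\subseteq Z\subseteq V$, define
$$\lambda_v=\min\{F(C):v\in C\},\qquad F_Z(A)=\min\{F(C):C\cap Z=A\}.$$

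**Proposition 3.** *For every $Z\subseteq V$ and $z\in(0,1)$,*
$$\sum_{A\subseteq Z}z^{|A|}\,e^{-F_Z(A)/(1-z)}\ \le\ \prod_{v\in Z}\big(1+ze^{-\lambda_v}\big).$$

The right side is the partition function of independent sites, each paying for its own cheapest cluster. The loss in the exponent vanishes as $z\to0$, on every graph. This is the source of the sharp constant.

### 4.2 Packing Low-Cut Clusters

Let $\mathcal C(u,t)=\{C\subseteq V:\mathrm{out}(C)\le u\rho,\ |C|\le t\}$. The level sets of a fractional solution can exceed the budget, so we need all values of $u$ at once.

**Proposition 4.** *Let $\epsilon\in(0,1/2]$, $u\ge\epsilon$ and $t>0$. If the members of $\mathcal A\subseteq\mathcal C(u,t)$ have pairwise symmetric differences larger than $\epsilon^2t/8$, then*
$$\log|\mathcal A|\le uQ,\qquad\text{where }Q=(1+K\epsilon)\Psi+K_\epsilon\kappa .$$

The bound is linear in $u$, so averaging over level sets loses nothing.

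## 5 Theoretical Analysis

**Theorem 5.** *For every weighted undirected graph and every $\rho>0$, the following hold.*

1. *For every $\epsilon\in(0,1)$, and for both $T=\hat s$ and $T=\hat l$,*
$$\big|\mathbb E_0T-\sqrt{2\Psi}\big|\le\epsilon\sqrt\Psi+K_\epsilon\sqrt{\kappa+\log p}.$$
2. *Under $H_0$, and under every alternative in $H_1$,*
$$\mathbb E\hat s\le\mathbb E\hat l\le K\big(\mathbb E\hat s+\sqrt{\log p}\big).$$

The additive term in part 2 is needed. On a cycle with $\rho=1$ we have $\mathcal C=\{V\}$, while $\hat l\ge\frac12\max_vy_v$.

Call a sequence of problems *dilute* if $\kappa+\log p=o(\Psi)$. Informally, the budget buys many cheap sets, but only a small fraction of those available.

**Corollary 6.** *In a dilute sequence, $\hat s/\sqrt{2\Psi}$ and $\hat l/\sqrt{2\Psi}$ both tend to 1 in probability under $H_0$. Furthermore, for fixed $\delta\in(0,1)$:*

1. *If $\mu\ge(1+\delta)\sqrt{2\Psi}$, the test rejecting when $\hat l>(1+\delta/2)\mathbb E_0\hat l$ has risk tending to 0.*
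2. *If $\kappa\log(1+\kappa)=o(\Psi)$ and $\mu\le(1-\delta)\sqrt{2\Psi}$, the minimax risk tends to 1.*

Under the extra condition in part 2, the LESS is thus minimax with the exact constant. Its threshold can be found by simulation.

Effective resistance gives an upper bound on our parameters.

**Corollary 7.** *Let $G$ be connected and $r=r_{\mathcal C}+1$. Then $\kappa\le2r$ and $\mathbb E_0\hat l\le K\sqrt{r\log(ep/r)}$.*

Outside the dilute regime the relaxation can have a real price, and a better algorithm is unlikely to avoid it.

**Theorem 8.** *There is an absolute constant $c>0$ such that the following hold.*

1. *On some sequence of connected weighted graphs, $\hat s\ge cp^{1/3}$ and $\hat l\ge(1+c)\hat s$ with probability tending to 1 under $H_0$.*
2. *Assume the Small-Set Expansion Hypothesis (see [19]) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no randomized polynomial-time algorithm estimates $\hat s$ within $c|\hat s|+cp^{1/3}$, for every $G$ and $\rho$, with probability $2/3$ over $y\sim N(0,I_p)$ and its own coins.*

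In part 2 the data are supplied to polynomial precision.

## 6 Specific Graph Models

### 6.1 Transitive Graphs

**Corollary 9.** *Let $G$ be connected, simple, unweighted, and vertex- or edge-transitive, with minimum degree $d$. If $k=\rho/d\to\infty$ and $k=o(p)$, then under $H_0$ both statistics equal*
$$(1+o_P(1))\sqrt{2k\log(p/k)}.$$
*If also $k=p^{o(1)}$, this is the minimax detection threshold, and the LESS attains it.*

This covers tori, hypercubes and complete graphs. On these graphs, for $k\gg\log p$, the bound stated in [1] for the LESS is about $\sqrt{8k\log p}$.

### 6.2 Sparse Graphs and Random Geometric Graphs

**Corollary 10.** *Let $G$ be connected with average weighted degree $\bar d$, and suppose that $k=\rho/\bar d\to\infty$ and $k=o(p)$. If the minimum cut is $\Omega(\bar d)$, or if $r_{\mathcal C}=O(k)$, then the sequence is dilute. Hence $\hat l/\hat s\to1$ in probability under $H_0$.*

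The first condition holds for all connected unweighted graphs of bounded average degree, including trees and planar graphs. The second is the estimate used in [1, 2] for nearest neighbor graphs and $\epsilon$-graphs.

### 6.3 Ladders and Directed Graphs

**Resistance can overshoot polynomially.** Join two unit-weight paths on $n=p/2$ vertices by $n$ rungs of weight $1/n$, and let $\rho=1$. The minimum cut is 1, so $\kappa=1$ and $\mathbb E_0\hat l=O(\sqrt{\log p})$. The rungs form a feasible cut, and diagonalizing the path Laplacian gives
$$r_{\mathcal C}\ge\sum_{j=0}^{n-1}\frac{2/n}{2/n+4\sin^2(\pi j/2n)}\ge\frac{\sqrt p}{2\pi}.$$

**The graph must be undirected.** The setting of [1] also allows arcs. Take arcs $v_i\to a$, $a\to b$ and $b\to v_i$ for $i\le p-2$, all of weight 2, and let $\rho=1$. Then $\mathcal C=\{V\}$, so $\mathbb E_0\hat s=0$ and no feasible cluster has any boundary. Half the indicator of $\{a\}\cup\{v_i:y_{v_i}>0\}$ is feasible for the LESS, so $\mathbb E_0\hat l=\Omega(\sqrt p)$. Neither Theorem 5 nor the resistance bound for the LESS extends to this case.

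## 7 Conclusions

On undirected graphs, the Lovász relaxation leaves the null value of the scan unchanged to first order in the dilute regime. In general it costs a bounded factor, and some such factor appears to be necessary for efficient computation. We have not optimized the constants in Theorems 5 and 8, so the worst-case ratio remains open. So does the limit of $\hat l/\hat s$ under alternatives with $\mu$ of order $\sqrt\Psi$.

## 8 Appendix

### 8.1 Proof of Theorem 1

**Lemma 11.** *Let $\epsilon\in(0,1]$. There are at least $N(b)$ disjoint nonempty sets of cut size at most $b$, and at least $\epsilon N(b)/2$ of them have sizes within a factor $1+\epsilon$ of each other.*

*Proof.* Let $m$ attain $N(b)$. Cover $U(b,m)$ by sets of size at most $m$ and cut size at most $b$, with the least possible total size. We have
$$\mathrm{out}(A\setminus B)+\mathrm{out}(B\setminus A)\le\mathrm{out}(A)+\mathrm{out}(B).$$
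So if two members met, one could be replaced by its difference with the other. The cover is therefore a partition, with at least $N(b)$ parts.

Group the parts by the size ranges $(m(1+\epsilon)^{-i-1},m(1+\epsilon)^{-i}]$, $i\ge0$. If the largest group has $n$ parts, then $mN(b)\le nm(1+\epsilon)/\epsilon$. ∎

A *$(j,L)$-array* consists of $jL$ disjoint nonempty sets in $j$ rows of length $L$, with cut sizes at most $\rho/j$ and sizes within a factor $1+\epsilon$. A union of one set from each row belongs to $\mathcal C$.

**Lemma 12.** *There is a $(j,L)$-array with $1\le j\le\kappa$ and $j\log L\ge\Psi-K_\epsilon\kappa-\log(1+p)$.*

*Proof.* Choose $k$ with $k\log(1+N/k)\ge\Psi-1$, where $N=N(\rho/k)$. Put $n=\lceil\epsilon N/2\rceil$. The quantity $k\log(1+N/k)$ is at most

- $\log(1+p)$ if $k<1$;
- $\kappa$ if $k>\kappa$;
- $\kappa\log(1+2/\epsilon)$ if $n<k\le\kappa$.

In these cases the $(1,1)$-array $\{V\}$ suffices. Otherwise Lemma 11 gives an array with $j=\lfloor k\rfloor$ and $L=\lfloor n/j\rfloor\ge\max\{1,\epsilon N/(4k)\}$. Then $1+N/k\le(1+4/\epsilon)L$ and $(k-j)\log(1+N/k)\le\log(1+p)$, which gives the claim. ∎

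In each row of an array, choose the set maximizing $\zeta_A=\xi(A)/\sqrt{|A|}$. These variables are independent standard normals, so the chosen sets are independent of the row maxima. Scoring their union gives
$$\mathbb E_0\hat s\ge m_L\sqrt{j/(1+\epsilon)},$$
where $m_L\ge\max\{0,\sqrt{2\log L}-K\}$ is the expected maximum of $L$ standard normals. Lemma 12 now gives the first bound.

The second bound is trivial if $\kappa<4$. Otherwise Lemma 11 with $b=\rho/\kappa$ and $\epsilon=1$ gives a $(\lfloor\kappa/4\rfloor,2)$-array, and $m_2>0$. ∎

### 8.2 Proof of Proposition 3

Multiply the edge weights by $\beta$, and join a new vertex $o$ to every vertex with weight $\alpha$. Then $F(C)$ is the cut size of $C\subseteq V$ in the new graph.

Let $B_0,B_1,\dots,B_n$ be a partition of $Z\cup\{o\}$ with $o\in B_0$, and put $\Lambda_i=\max_{v\in B_i}\lambda_v$ for $i\ge1$. Contract each class to a terminal and apply Theorem 2. Let $f_{ij}=f_{ji}$ be the total weight of the paths between $B_i$ and $B_j$. Then
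$$\sum_{j\ne i}f_{ij}\ge\Lambda_i\qquad(i\ge1),\tag{2}$$
$$\sum_{i\in S,\ j\notin S}f_{ij}\le F(C)\qquad\text{if }S\subseteq[n]\text{ and }C\cap Z=\bigcup_{i\in S}B_i.\tag{3}$$
Here (2) holds because a set isolating $B_i$ contains each of its vertices. Inequality (3) holds because each path counted crosses the boundary of $C$.

Fix such an $f$ for every partition. Start from singletons and run the continuous-time Markov chain that merges $B_i$ and $B_j$ at rate $f_{ij}$, until time $\tau=1/(1-z)$.

Say that $A\subseteq Z$ *survives* if it is finally a union of classes other than $B_0$. By (3), this property is lost at rate at most $F_Z(A)$. So $A$ survives with probability at least $e^{-\tau F_Z(A)}$, and
$$\sum_Az^{|A|}e^{-\tau F_Z(A)}\le\mathbb E\prod_{i\ge1}\big(1+z^{|B_i(\tau)|}\big).\tag{4}$$

At time $s$, define
$$x_i=z^{|B_i|}e^{-(1-z)(\tau-s)\Lambda_i}\le z,\qquad q_i=\frac{x_i}{1+x_i},\qquad\Phi_s=\prod_{i\ge1}(1+x_i).$$
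Between jumps, $\Phi$ grows at relative rate $(1-z)\sum_i\Lambda_iq_i$. Merging $B_i$ into $B_0$ decreases it by the fraction $q_i$.

Now merge $B_i$ and $B_j$, where $i,j\ge1$. The new class has value $x'\le zx_i$, and also $x_ix_j\le zx_j$. The fractional decrease in $\Phi$ is therefore
$$\frac{x_i+x_j+x_ix_j-x'}{(1+x_i)(1+x_j)}=q_i+q_j-\frac{x_ix_j+x'}{(1+x_i)(1+x_j)}\ge(1-z)(q_i+q_j).$$
By (2), jumps decrease $\Phi$ at expected relative rate at least $(1-z)\sum_i\Lambda_iq_i$. Thus $\Phi$ is a supermartingale. The right side of (4) is $\mathbb E\Phi_\tau\le\Phi_0=\prod_{v\in Z}(1+ze^{-\lambda_v})$. ∎

### 8.3 Proof of Proposition 4

For any $\alpha,\beta,s>0$, the definitions give
$$|\{v:\lambda_v\le s\}|\le|U(s/\beta,s/\alpha)|\le(s/\alpha)\,N(s/\beta).\tag{5}$$
Set
$$\delta=\epsilon^3/16,\qquad\gamma=\frac{8\kappa(1/\delta+u)}{\delta t},\qquad\text{so that }\ \gamma t\le K_\epsilon u\kappa .$$
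Let $C$ be uniform on $\mathcal A$. Independently, let $Z$ contain each vertex independently with probability $\min\{\gamma,1\}$. Write $\mathrm{Ent}$ for Shannon entropy.

*Step 1: $Z$ and $C\cap Z$ determine $C$ with error probability at most $\epsilon$.* This is trivial if $\gamma\ge1$. Otherwise take $\alpha=2\kappa/(\delta t)$ and $\beta=2\kappa/\rho$. Then $F(C)\le2\kappa(1/\delta+u)$. By (1) and (5), at most $\delta t/2$ vertices have $\lambda_v\le1$.

For each $v\in V$, take the flow $f$ of Section 8.2 for the partition of $Z\cup\{v,o\}$ into singletons. Let $\hat c_v$ be the fraction of the flow at $v$ whose other end lies in $C$. It is a function of $(Z,C\cap Z)$.

The error $e_v=|\hat c_v-\mathbf 1_C(v)|$ is the fraction of that flow whose ends are separated by $C$. It does not depend on whether $v\in Z$. All $v\in Z$ use the same flow, so (2) and (3) give
$$\sum_{v\in Z:\ \lambda_v>1}e_v\le2F(C).$$
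Taking expectations,
$$\mathbb E\|\hat c-\mathbf 1_C\|_1\le\delta t/2+2\,\mathbb EF(C)/\gamma\le\delta t .$$
With probability at least $1-\epsilon$ this distance is at most $\epsilon^2t/16$, and then $C$ is the unique nearest member of $\mathcal A$. Fano's inequality yields
$$(1-\epsilon)\log|\mathcal A|\le\mathrm{Ent}(C\cap Z\mid Z)+\log2.\tag{6}$$

*Step 2: $C\cap Z$ has small entropy.* Now take $\alpha=\gamma$, $\beta=(1+\epsilon)\Psi/\rho$ and $z=\epsilon^4$. With $k=\rho/b$, the definition of $\Psi$ gives
$$N(b)\le k(e^{\Psi/k}-1)\le\Psi e^{b\Psi/\rho}.$$
Hence, by (5),
$$\gamma\sum_ve^{-\lambda_v}=\gamma\int_0^\infty e^{-s}|\{v:\lambda_v\le s\}|\,ds\le\Psi\int_0^\infty se^{-\epsilon s/(1+\epsilon)}ds\le\frac{4\Psi}{\epsilon^2}.$$
Any random set $A$ and function $\varphi$ satisfy $\mathrm{Ent}(A)\le\mathbb E\varphi(A)+\log\sum_{A'}e^{-\varphi(A')}$. Apply this conditionally on $Z$, with $\varphi(A)=|A|\log(1/z)+F_Z(A)/(1-z)$. Proposition 3 then gives
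$$\mathrm{Ent}(C\cap Z\mid Z)\le\gamma t\log\frac1z+\frac{\gamma t+(1+\epsilon)u\Psi}{1-z}+4\epsilon^2\Psi .$$
Insert this into (6), and use $\gamma t\le K_\epsilon u\kappa$, $u\ge\epsilon$ and $\kappa\ge1$. ∎

### 8.4 Proof of Theorem 5

Let $\epsilon\le1/2$, and define
$$\Gamma(u,t)=\mathbb E\max_{C\in\mathcal C(u,t)}\xi(C),\qquad M=\sup_{u\ge\epsilon,\ t>0}\frac{\Gamma(u,t)}{\sqrt{ut}}\le\sqrt{p/\epsilon}.$$
Take a maximal family $\mathcal A$ as in Proposition 4. Every $C\in\mathcal C(u,t)$ is within distance $\epsilon^2t/8$ of some $A\in\mathcal A$, and
$$\xi(C)=\xi(A)+\xi(C\setminus A)-\xi(A\setminus C).$$
Both differences lie in $\mathcal C(2u,\epsilon^2t/8)$. The Gaussian maximal inequality gives
$$\Gamma(u,t)\le\sqrt{2tuQ}+2\Gamma(2u,\epsilon^2t/8)\le\sqrt{ut}\,\big(\sqrt{2Q}+\epsilon M\big).$$
Therefore $M\le\sqrt{2Q}/(1-\epsilon)$.

Let $R$ be the supremum, over integers $j\ge1$ and $t\in[p]$, of $\max_{C\in\mathcal C(j\epsilon,t)}\xi(C)/\sqrt{j\epsilon t}$. Each term has mean at most $M$ and is $(j\epsilon)^{-1/2}$-Lipschitz. So
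$$\mathbb P(R>M+s)\le p\sum_{j\ge1}e^{-j\epsilon s^2/2},\qquad\text{and hence}\qquad\mathbb ER\le M+K_\epsilon\sqrt{\log p}.$$
Every set $C\subseteq V$, feasible or not, satisfies
$$\xi(C)\le R\sqrt{|C|\,\big(\epsilon+\mathrm{out}(C)/\rho\big)}.$$

Let $(x,t)$ be feasible for the LESS and put $C_\theta=\{v:x_v>\theta\}$. Then $\int_0^1|C_\theta|\,d\theta\le t$ and $\int_0^1\mathrm{out}(C_\theta)\,d\theta\le\rho$. By Cauchy–Schwarz,
$$x^\top\xi=\int_0^1\xi(C_\theta)\,d\theta\le R\sqrt{t(1+\epsilon)}.$$
Thus
$$\mathbb E_0\hat l\le(1+K\epsilon)\sqrt{2\Psi}+K_\epsilon\sqrt{\kappa+\log p}.$$
Together with Theorem 1, this proves part 1 after rescaling $\epsilon$.

For part 2, fix $\epsilon=1/2$. The last display and (1) give $\mathbb E_0\hat l\le K\sqrt{\Psi+\log p}$. The two bounds of Theorem 1 give $\sqrt\Psi\le K(\mathbb E_0\hat s+\sqrt{\log p})$. This settles $H_0$.

Under an alternative, the Lipschitz property gives $\mathbb E\hat l\le\mu+\mathbb E_0\hat l$. Also $\mathbb E\hat s\ge\max\{\mu,\mathbb E_0\hat s\}$, since the true cluster is feasible and the signal is nonnegative. ∎

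### 8.5 Proofs of the Corollaries

*Proof of Corollary 6.* The limits follow from Theorem 5 and concentration. Part 1 follows because under $H_1$ we have $\hat l\ge y(C)/\sqrt{|C|}\sim N(\mu,1)$.

For part 2, take the array of Lemma 12 with $\epsilon=\delta$. Then $j\log L\ge(1-o(1))\Psi$ and $\log(1+j)=o(\log L)$. Form $C$ by choosing one set uniformly from each row. Given $C$, a chosen set $A$ has $\zeta_A=y(A)/\sqrt{|A|}$ with mean
$$\mu_A=\mu\sqrt{|A|/|C|}\le a:=\mu\sqrt{(1+\delta)/j}.$$
Eventually $a^2/2\le(1-\delta)\log L$. Put $h=(\delta/3)\sqrt{\log L}$, so that $ah\le(\delta/2)\log L$. The likelihood ratio of the mixture is at least
$$Y=\mathbb E_C\prod_{A\text{ chosen}}e^{\mu_A\zeta_A-\mu_A^2/2}\,\mathbf 1\{\zeta_A\le\mu_A+h\}.$$
A change of measure gives $\mathbb E_0Y\ge1-je^{-h^2/2}\to1$.

Expand $\mathbb E_0Y^2$ over two independent clusters. Given both, the expectation factors over rows. A row where the choices differ contributes at most 1. A row where they agree contributes at most $e^{a^2/2+ah}\le L^{1-\delta/2}$, by bounding one factor pointwise. Rows agree independently with probability $1/L$, so
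$$\mathbb E_0Y^2\le(1+L^{-\delta/2})^j\to1.$$
Hence $Y\to1$ in mean square. Every test has risk at least $\mathbb E_0\min\{1,Y\}\to1$. ∎

*Proof of Corollary 7.* Lemma 11 gives $j=\lfloor\kappa\rfloor$ disjoint nonempty sets of cut size at most $\rho/j$. Let $E'$ consist of the edges leaving at least one of them. Every spanning tree has at least $j-1$ edges in $E'$. Since $W_er_e$ is the probability that $e$ lies in the weighted random spanning tree, $\sum_{E'}W_er_e\ge j-1$.

A uniformly random union of the sets meets the budget and cuts each edge of $E'$ with probability $1/2$. Thus $r_{\mathcal C}\ge(j-1)/2$, and $\kappa\le2r$. Now apply Theorem 5 and (1), noting that $x\log(ep/x)$ increases on $[1,p]$. ∎

*Proof of Corollary 9.* These graphs have minimum cut $d$ [20, 21]. At least half their vertices have degree $d$, since an irregular edge-transitive graph is bipartite and biregular. So $N(b)=1$ for $b<d$, and $p/2\le N(b)\le p$ for $b\ge d$. Hence $\kappa\le k$ and $\Psi=k\log(p/k)+O(k)$. Apply Corollary 6. ∎

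*Proof of Corollary 10.* At least $p/2$ vertices have degree at most $2\bar d$, so $\Psi\ge(k/2)\log(1+p/k)\gg k+\log p$. If the minimum cut is $b_0$, then $\kappa\le\max\{1,\rho/b_0\}$. Either this bound or Corollary 7 gives $\kappa=O(k)$. ∎

### 8.6 Proof of Theorem 8

We build graphs in which the cost of selecting a fraction $x$ of the vertices has a concave kink. The LESS gains by mixing values on the two sides of the kink. An actual cluster can do so only if an auxiliary graph has a sparse balanced cut.

**Construction.** Let $I(x)$ be the integral of a standard normal variable over its upper tail of probability $x$. This function is concave, symmetric about $1/2$, and smooth on $(0,1)$. As $x\to0$, we have $xI'(x)\sim I(x)\sim x\sqrt{2\log(1/x)}$.

Fix a rational $x_0<1/100$ so small that, on $(0,2x_0]$, the function $\psi(t)=I(t)^2/t$ is strictly increasing and $I(2t)\ge\frac74I(t)$. Put
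$$J=1-x_0,\qquad g(x)=\min\{Jx,\ x(1-x),\ J(1-x)\}+\tfrac14x(1-x),\qquad\rho=g(x_0)=\tfrac54Jx_0 .$$
On $[0,1/2]$, the function $g$ is strictly increasing, $g(x)\ge5x/8$, and $g(x)+\frac{x_0}2|x-x_0|$ is concave.

Let $P$ be a symmetric probability distribution on $[D]^2$ with positive marginal $\nu$. Expectations over $(i,i')$ refer to $P$. Let $n\ge D^2$ tend to infinity. For each $i$, make a *cloud* of $n_i=\lceil n^2\nu_i\rceil+n$ sites. A site consists of a *block*, which is a unit-weight path on $n$ vertices, and one further vertex, its *switch*. Add these edges:

- from each switch in cloud $i$ to the first vertex of its block, with weight $J\nu_i/n_i$;
- between any two switches in cloud $i$, with weight $\nu_i/n_i^2$;
- between the first vertices of any two blocks in clouds $i$ and $i'$, possibly equal, with weight $P_{ii'}/(4n_in_{i'})$.

Then $p\sim n^3$. Since $\rho<1$, feasible clusters do not split blocks. A cluster containing fractions $x_i$ of the blocks and $w_i$ of the switches of cloud $i$ has cut size at least
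$$\mathbb E\big[J|x_i-w_i|+w_i(1-w_i)+\tfrac14x_i(1-x_i)\big]+\mathcal E(x),\qquad\mathcal E(x)=\tfrac18\mathbb E(x_i-x_{i'})^2.\tag{7}$$
By piecewise concavity, the best $w_i$ is $0$, $x_i$ or $1$. So the least cut size for given blocks is exactly $\mathbb Eg(x_i)+\mathcal E(x)$.

For a $[0,1]$-valued random variable with positive mean, let $\mathrm{val}(X)=\mathbb EI(X)/\sqrt{\mathbb EX}\le1$. Define
$$s_P=\sup\{\mathrm{val}(x_i):x\in[0,1]^D,\ \mathbb Eg(x_i)+\mathcal E(x)\le\rho\},\qquad l_*=\sup\{\mathrm{val}(X):\mathbb Eg(X)\le\rho\}.$$
The constant vector $x_0$ shows that $s_P^2\ge\psi(x_0)$.

**Claim 1.** *With probability tending to 1, uniformly in $P$, we have $\hat s\le n(s_P+o(1))$. Also $\hat s\ge n(\mathrm{val}(x_i)-o(1))$ whenever $\mathbb Ex_i$ and $\rho-\mathbb Eg(x_i)-\mathcal E(x)$ are bounded below by a positive constant.*

*Proof.* Among $m$ standard normals, the sum of the largest $k$ is $mI(k/m)$ up to an error whose maximum over $k$ has mean $o(m)$. This follows from the $L^1$ convergence of empirical quantiles. Apply it in each cloud, to the standardized block sums and to the switches. The total error is $o_P(n^2)$.

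Fix a small $t_1>0$. If $\mathbb Ex_i\ge t_1$, the best blocks have sum $n^{5/2}(\mathbb EI(x_i)+o(1))$ and size $n^3(\mathbb Ex_i+o(1))$. The switches change each by $O(n^2)$. The best score is thus $n(\mathrm{val}(x_i)+o(1))$. Rounding each $x_i$ to a multiple of $1/n_i$ gives the lower bound.

It remains to handle $\mathbb Ex_i<t_1$. By Cauchy–Schwarz, the squared positive part of the score is subadditive over disjoint unions. Any collection of at most $2t_1n^2$ blocks, or of that many switches, has squared score at most $n^2\omega(t_1)$, where $\omega(t_1)\to0$ as $t_1\to0$. Indeed, its squared score is at most the sum of the $2t_1n^2$ largest squares among about $n^2$ normals. This covers the blocks, and also the switches if $\mathbb Ew_i<t_1$.

Otherwise put $w'=\min\{w,1-w\}$. By (7),
$$\mathbb Ew_i'\le\frac{\rho+t_1}{J+1/2}\le0.9x_0$$
for small $t_1$. By Jensen's inequality, the switches contribute at most $n^2(\psi(0.9x_0)+o(1))$. For small $t_1$, the total is below $n^2\psi(x_0)\le n^2s_P^2$ in both cases. ∎

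**Claim 2.** *There are absolute constants $a,c>0$ such that $l_*\ge(1+c\phi_P)s_P$, where*
$$\phi_P=\min\{P(S\times S^c):a\le\nu(S)\le1-a\},$$
*and $\phi_P=1$ if there is no such $S$.*

*Proof.* It suffices to consider feasible $x$ with $\mathrm{val}(x_i)^2\ge\psi(x_0)$. Replacing $x_i$ by $\min\{x_i,1-x_i\}$ preserves feasibility and does not decrease the value. So assume $X=x_i\le1/2$.

Let $t=\mathbb EX$. The budget gives $t\le2x_0$. Jensen's inequality gives $\psi(t)\ge\psi(x_0)$, so $t\ge x_0$ and $\mathbb EI(X)\ge I(x_0)$. For a small absolute constant $\Delta\le x_0/4$, put
$$\sigma=\rho-\mathbb Eg(X)\ge\mathcal E(x),\qquad\pi=\mathbb P(|X-x_0|\le\Delta),\qquad\eta=\sigma+x_0\Delta\pi/2 .$$

First move the mass in $[x_0-\Delta,x_0+\Delta]$ to the two points $x_0\pm2\Delta$, preserving conditional means. By the kink in $g$, the new cost is at most $\rho-\eta$. By smoothness, $\mathbb EI$ decreases by a fraction at most $K\Delta^2\pi$. This is at most $\eta/24$ if $\Delta$ is small enough.

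Next mix this law, with weight $\eta$, with a point mass at $2t$. The cost stays at most $\rho$. The mean is multiplied by $1+\eta$, and $\mathbb EI$ by at least $1+3\eta/4$. Therefore
$$l_*\ge\mathrm{val}(X)\,(1-\eta/24)\frac{1+3\eta/4}{\sqrt{1+\eta}}\ge\mathrm{val}(X)\,(1+\eta/12).$$

It remains to show that $\sigma+\pi\ge c\phi_P$. Let $S=\{i:x_i>x_0+\Delta\}$. Outside the window, $g-\rho$ has the sign of $x-x_0$ and magnitude at least some $c_1>0$. Since $\mathbb E[g(X)-\rho]=-\sigma\le0$ and $|g-\rho|\le1$,
$$c_1\nu(S)\le1-\nu(S),\qquad c_1(1-\nu(S)-\pi)\le\nu(S)+\pi+\sigma .$$
So for a small absolute $a$, either $\sigma+\pi\ge a$ or $a\le\nu(S)\le1-a$. In the second case,
$$\phi_P\le\pi+\mathbb P(|x_i-x_{i'}|\ge2\Delta)\le\pi+2\sigma/\Delta^2 .\qquad∎$$

**Completing the proof.** For small $\epsilon>0$, take a nearly optimal law for $l_*$ and mix it, with weight $2\epsilon/\rho$, with a point mass at 0. Discretizing gives a variable $X_\epsilon$, uniform on a list of $q=q(\epsilon)$ values, with
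$$\mathbb Eg(X_\epsilon)\le\rho-\epsilon,\qquad\mathrm{val}(X_\epsilon)\ge(1-K\epsilon)l_* .$$

For part 1, take $D=1$, so that the graph is connected and $\phi_P=1$. For each value of $X_\epsilon$, take that fraction of the best blocks, with the cheapest switches. The average of these $q$ indicators is feasible for the LESS by convexity. The estimates in Claim 1 give $\hat l\ge n(\mathrm{val}(X_\epsilon)-o_P(1))$. Claims 1 and 2 then give the gap for small $\epsilon$. Claim 1 with $x=x_0/2$ gives $\hat s\ge cn$.

For part 2, we use [19, Theorem 3.5], together with the fact that balanced cuts of the Gaussian noise graph there have weight $\Omega(\sqrt\epsilon)$ (see [19, Remark 3.4]). For our fixed $a$, there is $c_a>0$ such that, for all small $\epsilon$ and all $q$, the Small-Set Expansion Hypothesis makes it NP-hard to distinguish the following cases.

- **Yes:** $[D]$ has a partition into $q$ parts of measure $1/q$ that separates $(i,i')$ with probability at most $2\epsilon$.
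- **No:** $\phi_P\ge c_a\sqrt\epsilon$.

In the Yes case, assign the $q$ values of $X_\epsilon$ to the parts. Then $\mathcal E(x)\le\epsilon/4$, so Claim 1 gives
$$\hat s/n\ge(1-K\epsilon)l_*-o_P(1).$$
In the No case, Claims 1 and 2 give
$$\hat s/n\le l_*/(1+c\sqrt\epsilon)+o_P(1).$$
For a small fixed $\epsilon$, these differ by a constant. The graph has polynomial size, $p^{1/3}\sim n$, and $\hat s\le(1+o_P(1))n$. Sampling the noise and running the supposed algorithm would therefore decide an NP-hard problem with bounded error. ∎
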